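\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\tl}{\mathrm{tail}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Outlasting Random Features: Standard Wide Networks\\ Learn ReLU Teachers in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yehudai and Shamir showed that random features cannot efficiently approximate one ReLU neuron, so the usual analysis of wide networks cannot show that they learn one. This left open whether the limitation belongs to the analysis or to the networks. We prove that the networks overcome it. We study plain online SGD on a one-hidden-layer ReLU network of suitable polynomial width $r$, with standard initialization and a single learning rate. Inputs are Gaussian in $\R^d$ and are labelled by a bias-free ReLU teacher of constant size. The network first behaves as a random features model and stalls at constant error. At polynomial times that we compute, exactly one student neuron per teacher neuron leaves its initialization, and the error falls to $O(d/r)$. For a single neuron, and for orthogonal or random teachers, this happens with probability $1-o(1)$. For an arbitrary fixed teacher it happens with probability at least $d^{-\delta}$, for any desired $\delta>0$. Hence SGD with restarts learns every such teacher in polynomial time. The random features drive the proof: by fitting the low-degree part of the target, they decouple the teacher's neurons.
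\end{abstract}

\section{Introduction}

Most guarantees for wide neural networks at standard initialization rest on one fact. In a network
\begin{equation}\label{eq:net}
N(x)=\sum_{i=1}^r u_i[w_i\cdot x]_+
\end{equation}
with many neurons, the vectors $w_i$ move very slowly, so training resembles linear regression over random features. Yehudai and Shamir \cite{YS} showed that this reasoning suffices to learn low-degree polynomials, but cannot reach a single ReLU neuron with Gaussian inputs. Since gradient methods do learn a single neuron, they concluded that the theory misses something basic.

The two sides of that comparison concern different networks. The lower bound is about the linearization of a wide network, whereas the learner that succeeds has one neuron. Later positive results also avoid the random features regime, by shrinking the initialization or changing the algorithm. So the question behind \cite{YS} remains: does the wide network itself, initialized and trained in the usual way, ever learn what its random features cannot?

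We show that it does, and for much more than one neuron. Let the target be a bias-free ReLU network with a constant number $k$ of neurons and output weights of any signs. Take a large even constant $n$ and a width $r$ slightly above $d^{n-1}$. Then the loss of SGD at time $t$ (learning rate times number of steps) satisfies
\[
\Lc(t)=\Omega(1)\ \text{ for } t\le c\,(d/\log d)^{n-1},\qquad \Lc(t)=O(d/r)\ \text{ for } C(d/\log d)^{n-1}\le t\le r .
\]
In between, the loss drops $k$ times. Each drop is caused by the one student neuron that was initially best aligned with some teacher neuron. All other neurons barely move. This holds with high probability for nearly orthogonal teachers, and with probability at least $d^{-1/n}$ for all teachers. By contrast, any polynomial number of fixed features leaves a constant error on these targets.

The random features phase is what makes the later phase tractable. ReLU neurons interact strongly through their low-degree components. The many neurons that stay in place fit these components and remove them from the residual. In what is left, two neurons whose directions have inner product $\mu$ interact with strength about $\mu^n$.

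\subsection*{Related Work}

\textbf{Limitations of Random Features.} Kamath et al.\ \cite{KMS} removed the dependence on the output weights from the lower bound of \cite{YS}. Ghorbani et al.\ \cite{GMMM} showed that polynomially many random features fit exactly the low-degree part of a target, and that the high-degree part of their Gram matrix is nearly a multiple of the identity. We use this decomposition throughout.

\textbf{Learning ReLU Teachers.} One teacher neuron is learned by one student \cite{Sol}, and by many students with fixed positive output weights and small initialization \cite{XD}. For several teacher neurons, known guarantees are local \cite{ZGJ}, need exponential width \cite{AS}, use truncated updates and orthogonal teachers \cite{LMZ}, or train in separate stages \cite{DLS,ZG}. Recent work treats two students and two teacher neurons from small initialization \cite{LLWW}, and one new neuron under two-timescale training \cite{BF}. Polynomial-width results in the mean-field scaling concern single-index targets \cite{Mah,GWB}. Teachers of constant size are also learnable by specialized algorithms \cite{CKM}. We know of no earlier polynomial-time guarantee for unmodified SGD on a wide, standardly initialized ReLU network that goes below the random features error on these targets.

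\textbf{Leaving the Kernel Regime.} Delayed transitions to feature learning are studied in \cite{Kum}, and proved under weight decay in \cite{Lyu}. Low-degree components are removed by preprocessing in \cite{DLS}, and fitted by the tangent kernel under a special regularizer in \cite{NBL}.

\textbf{Techniques.} The closest dynamics are those of Ren et al.\ \cite{RNWL}, for orthogonal teachers, small initialization and activations without low-degree terms. The idea that the largest initial overlap wins a race with a sharp finishing time comes from that work and from \cite{LMZ,BGJ}, and is in the spirit of lottery tickets \cite{FC}. Our setting adds about $d^{n-1}$ neurons that carry a constant part of the output and interact for polynomial time. We control them by a variant of the leave-one-out method (see \cite{CCFM}).

\subsection*{Notation}

We write $[y]_+=\max\{0,y\}$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|q\|_S$ for the $L^2$ norm under the uniform law on the unit sphere. Functions on the sphere are extended $1$-homogeneously, and $\nabla_S$ is the tangential gradient. Put
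\[
L=\log d,\quad \rho_0=\sqrt{2\log r/d},\quad \beta=\tfrac1{10n},\quad \Delta=\lceil d^{1/5}\rceil,\quad \omega=d^{\kappa_0/n}.
\]
The teacher has fixed parameters $k,A,\mu_0$. We take $n$ large given these, and then $d$ large given $n$. Constants $C$ depend only on $k,A,\mu_0$. We write $n^{O(1)}$ for a factor at most $Cn^C$, and $\sigma$ for any quantity at most $Ce^{-n/C}$. The symbols $\lesssim$ and $O_n$ hide constants that may also depend on $n$. Finally, $\tO$ hides a universal power of $\omega$, which absorbs such constants, powers of $L$, and $e^{O_n(\sqrt L)}$. The universal constant $\kappa_0$ is chosen so that each factor hidden by $\tO$ is at most $d^{\beta/100}$.

\section{Random Features as a High-Pass Filter}\label{sec:filter}

\subsection{Splitting the Kernel}

For unit vectors with $\theta\cdot\theta'=y$ and $x\sim N(0,I_d)$,
\[
\E\,[\theta\cdot x]_+[\theta'\cdot x]_+=K(y)=\frac{\sqrt{1-y^2}+y(\pi-\arccos y)}{2\pi}=\sum_m b_my^m .
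\]
Here $b_0,b_1>0$, $b_m=\Theta(m^{-5/2})$ for even $m\ge2$, and the other coefficients vanish. Let $P_m$ be the Gegenbauer polynomial with $P_m(1)=1$. Then $P_m(\theta\cdot\theta')=\inner{Y_m(\theta),Y_m(\theta')}$, where $Y_m(\theta)$ is a unit vector in dimension $D_m\asymp d^m$ and $\sqrt{D_m}Y_m$ is isotropic. Write $\sum_{m<100n}b_my^m=\sum_{m<100n}b'_mP_m(y)$, so that $b'_m=(1+o(1))b_m$, and define
\[
K_\lo=\sum_{m\le n-2}b'_mP_m,\qquad K_\md=\sum_{n\le m<100n}b'_mP_m,\qquad K_\tl=\sum_{m\ge100n}b_my^m .
\]
The \emph{high-pass kernel} $H=K_\md+K_\tl$ is even. Put $\gamma=H(1)$ and $\mu_1=(1+\mu_0)/2$. The leading coefficient of $P_m$ is $1+o(1)$, and that of $y^{m-2j}$ is $O_n(d^{-j})$. This gives:
\begin{enumerate}
\item[(H1)] If $\max\{|y|,L^{1/8}/\sqrt d\}\le\bar y\le\mu_1$, then $|H^{(m)}(y)|\le n^{O(1)}\bar y^{\,n-m}$ for $m\le3$. The same holds for $K_\md$, and for $K_\tl$ with exponent $100n-m$.
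\item[(H2)] On $[\rho_0/2,1]$, $H$ and $H'$ are within factors $n^{O(1)}$ of $y^n$ and $y^{n-1}$. If also $y=o(1)$, they equal $(1+o(1))b_ny^n$ and $(1+o(1))nb_ny^{n-1}$.
\end{enumerate}

Let $\Phi=(\Phi_\lo,\Phi_\hi)$, with $\Phi_\hi=(\Phi_\md,\Phi_\tl)$, be the direct sum of $1$-homogeneous feature maps of these kernels. It is isometric to $w\mapsto[w\cdot x]_+$. In particular it is $1$-Lipschitz, and away from $0$ its first-order Taylor remainder is $O(|w-w'|^{3/2})$. Let $F^*$ be the image of the target, and set
\[
R=\sum_iu_i\Phi(w_i)-F^*,\qquad \varphi(w)=\inner{R,\Phi(w)}=\varphi_\lo(w)+\varphi_\hi(w).
\]
The loss is $\frac12\|R\|^2$. If $R_m$ denotes the degree-$m$ component of $R_\lo$, then
\begin{equation}\label{eq:lownorm}
\|\varphi_\lo\|_S^2\asymp\sum_{m\le n-2}d^{-m}\|R_m\|^2 .
\end{equation}
Gradient flow is $\dot u_i=-\varphi(w_i)$, $\dot w_i=-u_i\nabla\varphi(w_i)$, and it conserves $|w_i|^2-u_i^2$. In terms of $c_i=u_i|w_i|$ and $\theta_i=w_i/|w_i|$ it reads
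\begin{equation}\label{eq:flow}
\dot c_i=-(|w_i|^2+u_i^2)\varphi(\theta_i),\qquad \dot\theta_i=-c_i|w_i|^{-2}\nabla_S\varphi(\theta_i).
\end{equation}

\subsection{Warm up: A Heuristic for One Neuron}

Take the target $[v\cdot x]_+$. Since $r\gg d^{n-2}$, the output layer quickly makes $R_\lo$ negligible. Since $r\ll d^n$, the vectors $\Phi_\hi(\theta_i)$ are nearly orthogonal. This suggests that $c_i\approx H(y_i)/\gamma$, where $y_i=\theta_i\cdot v$, and hence $\dot y_i\approx HH'(y_i)/\gamma\propto y_i^{2n-1}$. This equation blows up at a time proportional to $y_i(0)^{2-2n}$. The largest initial overlap is about $\rho_0$, while a typical one is $d^{-1/2}$. So the best neuron should reach $\pm v$ before typical neurons have moved. The rest of the paper makes this rigorous.

\section{Over-Parameterized Neural Networks Learn ReLU Teachers}

The inputs are $x\sim N(0,I_d)$, and the teacher is
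\[
f^*(x)=v_0\cdot x+\sum_{l=1}^ka_l[v_l\cdot x]_+ .
\]
We assume that $|v_0|\le A$, that $1/A\le|a_l|\le A$, and that $v_1,\dots,v_k$ are unit vectors with $|v_l\cdot v_m|\le\mu_0<1$ for $l\neq m$. Call the teacher \emph{incoherent} if these inner products are at most $1/\log d$ in absolute value. This covers a single neuron, orthogonal teachers, and (with high probability) random teachers.

Labels are $f^*(x)$ plus optional independent noise of mean zero and variance at most $1$. Each SGD step draws a fresh example and updates all the weights of \eqref{eq:net} along the gradient of half the squared error. Let $\Lc=\frac12\E(N(x)-f^*(x))^2$, and let $\theta_i^0$ be the initial direction of $w_i$.

\begin{theorem}\label{thm:main}
There are universal constants $\kappa_0,C_0>0$ such that the following holds for every even $n\ge n_0(k,A,\mu_0)$ and all large $d$. Run SGD with:
\begin{enumerate}
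\item width $r$ satisfying $(d\log d)^{n-1}\le r\le d^{\,n-1+\kappa_0/n}$;
\item independent initial weights $w_i\sim N(0,I_d/d)$ and $u_i\sim N(0,1/r)$ (or $u_i=0$);
\item learning rate $\eta\le r^{-C_0}$;
\item $\lfloor r/\eta\rfloor$ steps.
\end{enumerate}
With probability at least $d^{-1/n}$, and with probability $1-o(1)$ if the teacher is incoherent, the last iterate satisfies
\[
\Lc\lesssim d/r .
\]
Moreover, let neuron $i_l$ attain $y_l^*=\max_i|\theta_i^0\cdot v_l|$. On the same event, after renumbering the teacher neurons, there are times $0=t_0<t_1<\dots<t_k$ such that:
\begin{enumerate}
\item[(a)] $t_l=(1\pm n^{-8})\dfrac{\gamma\,(y^*_l)^{2-2n}}{n(2n-2)b_n^2a_l^2}\asymp(d/\log d)^{n-1}$ for $l\ge1$.
\item[(b)] Throughout $[t_{j-1}+\Delta,t_j]$ we have $\Lc=(1\pm\frac1n)\frac\gamma2\sum_{l\ge j}a_l^2$.
\item[(c)] At time $t_k+\Delta$, each $(c_{i_l},\theta_{i_l})$ is within $O_n(\sqrt{d/r})$ of $(a_l,\pm v_l)$, and the other output weights have total Euclidean norm $O_n(\sqrt{d/r})$. Up to that time, every other $w_i$ stays within $\log d/\sqrt d$ of its initialization.
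\end{enumerate}
\end{theorem}

\begin{corollary}
Fix any non-linear, bias-free, one-hidden-layer ReLU network, embedded isometrically in $\R^d$, and any $p,\delta>0$. The best of $\lceil d^{\delta}\rceil$ runs of SGD as above, selected on a validation set, has error at most $d^{-p}$ with probability $1-o(1)$. The width, sample size and running time are polynomial in $d$.
\end{corollary}
\begin{proof}
Merge parallel neurons using $[-y]_+=[y]_+-y$. Apply the theorem with $n>\max\{p+2,2/\delta\}$ and $\eta=r^{-C_0}$. Discard runs with weights of norm above $r^2$; by the proof below, successful runs are kept. By Chebyshev's inequality, polynomially many examples estimate the differences between the remaining losses to within $o(d^{-p})$.
\end{proof}

\begin{remark}
The theorem has limits. It treats constant $k$, has no biases (the hard neuron of \cite{YS} has one), and covers only widths slightly above an odd power of $d$. The exponents are not optimized. For correlated teachers, the proof needs the best overlaps to lead by a constant factor, and this costs the factor $d^{-1/n}$. We do not know whether one run succeeds with high probability in that case.
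\end{remark}

The proof is a continuity argument. We define a set of conditions on the training path, and show in four steps that they reinforce themselves. The steps are proved in the appendices.

\paragraph{From SGD to a flow.} Let $\Theta$ denote all the weights. Stop SGD if $|\Theta|>r^2$ or some $|w_i|<1/2$. Before that, the Hessian of $\Lc$ (see \cite{SS}) and the second moment of the stochastic gradient are at most $r^{O(1)}$. By Doob's inequality, with probability $1-1/r$ the accumulated noise stays below $\sqrt\eta\,r^{O(1)}$. Subtract this noise from the iterates and interpolate linearly. For large $C_0$, the resulting \emph{path} is within $r^{-100}$ of the iterates and satisfies
\begin{equation}\label{eq:approx}
|\dot\Theta+\nabla\Lc(\Theta)|\le r^{-100}\qquad(0\le t\le r).
\end{equation}
Put $G=|\nabla\Lc|$. Up to errors below $r^{-90}$, which we suppress from now on, $\dot\Lc=-G^2$ and $|w_i|^2-u_i^2$ is conserved. So $|\Theta(t)-\Theta(0)|^2\le t\Lc(0)$, and under the initialization event below the stopping rule never applies.

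\paragraph{The initial race.} In the incoherent case set $\mu=1/L$ and $\xi_*=L^{-0.9}$. Otherwise set $\mu=\mu_0$ and $\xi_*=n^{-3}$. Let $\Pi_V$ project onto $V=\mathrm{span}(v_1,\dots,v_k)$, and define
\[
\Tc(y)=\int_y^1\frac{\gamma\,ds}{H(s)H'(s)},\qquad T_l=\frac{\Tc(y_l^*)}{a_l^2}.
\]
By (H2), $\Tc(y)=(1+o(1))\gamma y^{2-2n}/(n(2n-2)b_n^2)$ on $[\rho_0/2,d^{-2\beta}]$. We require:
\begin{enumerate}
\item[(G1)] $|\Pi_V\theta_i^0|^2\le(1+\xi_*)\rho_0^2$ for all $i$, and $y_l^*\ge(1-\xi_*)\rho_0$ for all $l$.
\item[(G2)] $|\theta_i^0\cdot v_l|\le(1-\xi_*^{5/4})y_l^*$ for $i\ne i_l$, and any two $T_l$ differ by a factor at least $1+\xi_*^{5/4}$.
\end{enumerate}
By (G1) the $i_l$ are distinct. Number the teacher neurons so that $T_1<\dots<T_k$. Replace $v_l$ by $-v_l$ where needed so that $\theta^0_{i_l}\cdot v_l>0$; this only changes $v_0$ by a bounded amount. Call neuron $i$ \emph{typical} if $|\Pi_V\theta_i^0|\le L^{-1/4}\rho_0$.

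\paragraph{Epochs.} Let $t_j$ be the first integer time from $t_{j-1}+\Delta$ on at which $\theta_{i_j}\cdot v_j\ge d^{-\beta}$. Epoch $0$ is $[0,\Delta]$. Epoch $j\ge1$ consists of the \emph{quiet times} $[t_{j-1}+\Delta,t_j]$ and the \emph{jump} $[t_j,t_j+\Delta]$. In epoch $j$, neurons $i_1,\dots,i_{j-1}$ are \emph{settled}, neuron $i_j$ is \emph{active}, and the others form the \emph{bulk} $B$. Put $g=|c_{i_j}|$, $z_l=|u_{i_l}|w_{i_l}$, and
\[
E_j(z_1,\dots,z_j)=\tfrac12\Big\|\sum_{l\le j}\mathrm{sgn}(a_l)\Phi_\hi(z_l)-\sum_{l\le k}a_l\Phi_\hi(v_l)\Big\|^2 .
\]
By Lemma~\ref{lem:ideal}, $E_{j-1}$ has a local minimizer $\hat z$ near $(|a_l|v_l)_{l<j}$. Let $\hat c_l$ and $\hat v_l\in V$ be its signed lengths and its directions. Define
\[
h(\theta)=\sum_{l\le k}a_lH(\theta\cdot v_l)-\sum_{l<j}\hat c_lH(\theta\cdot\hat v_l),\qquad
\psi_i(\theta)=\varphi(\theta)-c_iH(\theta\cdot\theta_i)+h(\theta).
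\]
Thus $\psi_i$ is everything that the heuristic ignores. Put $\varepsilon(\rho)=L^{-n/6}(\rho_0/\rho)^2+d^{-1/25}$. At a quiet time, let $e(t)\ge0$ be the smallest number such that
\begin{equation}\label{eq:field}
|\nabla^m\psi_i(\theta)|\le\varepsilon(\rho)\rho^{n-m}+e(t)\qquad(m=0,1,2)
\end{equation}
for every bulk or active $i$ and every unit $\theta$ with $\rho:=\rho_0+|\theta-\theta_i^0|\le4d^{-\beta}$. Let $\rho_i(t)$ be $\rho_0$ plus the length travelled by $\theta_i$. Let $\varrho(t)$ be the largest of $\rho_0$, $|\theta_i\cdot v_l|$ and $\sqrt\mu\,|\Pi_V\theta_i|$, over $i\in B$ and $l\ge j$.

The path is \emph{regular up to time $t$} if it satisfies \eqref{eq:approx}, its initialization satisfies (G1), (G2) and (I1)--(I5) of Lemma~\ref{lem:init}, and the following hold on $[0,t]$:
\begin{enumerate}
\item[(R1)] Bulk neurons have $\rho_i\le L^{1/10}\rho_0$. Typical neurons have $|\theta_i-\theta_i^0|\le L^{-n/4}/\sqrt d$.
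\item[(R2)] Settled and active neurons have $|c_i|\le3A$, and directions within $d^{-1/30}$ of $V_j=V+\R\theta^0_{i_j}$.
\item[(R3)] At quiet times, $t\le2T_k$, $|z-\hat z|\le d^{-1/11}$, $g\le d^{-1/11}$ and $\rho_{i_j}\le3d^{-\beta}$.
\item[(R4)] Integrated over quiet times, $\int\varrho^{2n-2}\le\sqrt L$, $\int\rho_{i_j}^{2n-2}\le\omega$ and $d\int e^2\le d^{-\beta/2}$.
\end{enumerate}

\subsubsection*{Step 1: The Bulk Removes the Low Degrees}

\begin{proposition}\label{prop:bulk}
Along a regular path, for $t\ge\Delta$,
\[
|u_B|\le\tO(d^{-1/2}),\qquad \|R_\lo\|+\max_{i\in B}|u_i|\le\tO(1/d).
\]
During epoch $0$ and during each jump, each bulk $w_i$ travels $\tO(d^{-4/5})$ and the matrix $W_B$ travels $\tO(d^{-1/2})$. At quiet times,
\begin{equation}\label{eq:low}
\|\varphi_\lo\|_S\lesssim L^{-n/5}d^{-n/2}+G/\sqrt r ,
\end{equation}
and the integral of $G^2+g^2$ over quiet times is $\tO(d^{-2\beta})$.
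\end{proposition}

\subsubsection*{Step 2: Each Neuron Sees an Almost Independent Field}

Averaged bounds do not suffice, because the outcome is decided by $k$ neurons out of $r$. We need \eqref{eq:field} for every neuron. We show that two regular paths that differ in one initial neuron, and agree on a discrete label with polynomially many values, produce nearly the same field. So the field at neuron $i$ is close to one of polynomially many functions that do not depend on $\theta_i^0$.

\begin{proposition}\label{prop:cavity}
With probability at least $1-1/r$, whenever the path is regular up to time $t$, we have $d\int e^2\le\tO(d^{-\beta})$, where the integral is over the quiet times in $[0,t]$.
\end{proposition}

\subsubsection*{Step 3: The Best-Aligned Neurons Escape One at a Time}

\begin{proposition}\label{prop:race}
Along a regular path, the inequalities in (R1) and (R3), the first two in (R4), and those in (R2) at quiet times are strict. Quiet times of epoch $j$ satisfy $t\le(1+C\xi_*^3)T_j$, and $t_j=(1\pm C\xi_*^3)T_j$. At time $t_j$, the active neuron $(c,\theta)$ satisfies, with $y=\theta\cdot v_j$,
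\[
\gamma c=(1\pm\tfrac12)a_jH(y),\qquad |\Pi_V\theta-yv_j|\le3\sqrt{\xi_*}\,y,\qquad \mathrm{dist}(\theta,V_j)\le d^{-1/27}.
\]
\end{proposition}

\subsubsection*{Step 4: An Escaping Neuron Lands on Its Teacher}

\begin{proposition}\label{prop:jump}
Along a regular path, (R2) is strict during jump $j$. In the second half of this jump, $(z_1,\dots,z_j)$ is within $\tO(d^{-1/2})$ of the local minimizer of $E_j$. At time $t_k+\Delta$,
\[
\Lc+|u_B|^2+\sum_l\big|z_l-|a_l|v_l\big|^2\lesssim d/r .
\]
\end{proposition}

\subsubsection*{Step 5: Combining the Steps}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Intersect \eqref{eq:approx} with the events of Lemma~\ref{lem:init} and Proposition~\ref{prop:cavity}. The intersection has the stated probability.

Within an epoch, the quantities in (R1)--(R4) are continuous. By Propositions~\ref{prop:cavity}--\ref{prop:jump}, all the inequalities are strict as long as the path is regular. They also hold when a new epoch starts: the settled neurons satisfy them by Proposition~\ref{prop:jump}, and the new active neuron comes from the bulk. Each quiet period ends, by Proposition~\ref{prop:race}. Hence the path is regular up to time $t_k+\Delta<r$.

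Part (a) follows from Proposition~\ref{prop:race} and the formula for $\Tc$. At quiet times, Proposition~\ref{prop:bulk}, (R3), Lemma~\ref{lem:ideal} and (H1) give $\Lc=E_{j-1}(\hat z)+o(1)=\frac\gamma2\sum_{l\ge j}a_l^2\pm\sigma$, which is (b). Part (c) follows from (R1), the conservation law and Proposition~\ref{prop:jump}. The loss does not increase afterwards.
\end{proof}

\section{Limitations of Random Features on the Same Targets}

For comparison we record a lower bound. It is a known dimension argument (see \cite{GMMM,KMS}).

\begin{proposition}
Fix $p$. Let $O$ be a uniformly random rotation, and let $\mathcal F$ be a space of functions of dimension at most $d^p$, independent of $O$. Then for large $d$,
\[
\E_O\inf_{f\in\mathcal F}\E_x\big(f(x)-f^*(Ox)\big)^2\ge c(p,k,A,\mu_0)>0 .
\]
\end{proposition}
\begin{proof}
Take an even $m>p$ with $k\mu_0^m<1/4$. Project onto the $D_m$-dimensional space of functions $|x|q(x/|x|)$, where $q$ is a spherical harmonic of degree $m$. The projection of $f^*(O\,\cdot)$ has squared norm $(b_m+o(1))\sum_{l,l'}a_la_{l'}P_m(v_l\cdot v_{l'})\ge b_m/(2A^2)$. Its law is isotropic, by irreducibility. So in expectation the projection of $\mathcal F$ captures at most a fraction $d^p/D_m=o(1)$ of it.
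\end{proof}

The initialization is rotation invariant. Hence, for each fixed teacher, even the full linearization of the network in Theorem~\ref{thm:main} has constant expected error.

\appendix
\section*{Appendices}

\section{Initialization and Geometry}

A spherical harmonic of degree $m$ has the form $q(\theta)=M[\theta^m]$ for a symmetric traceless tensor $M$, and $\|q\|_S\asymp d^{-m/2}|M|$. If $q=\inner{S,Y_m}$, then $|M|\asymp|S|$. For $j\le m$, the contraction $M[\theta^j]$ is a vector of harmonics with $\E|M[\theta^j]|^2\lesssim d^{-j}|M|^2$. If $|\theta-\theta'|\le s$, the binomial formula gives
\begin{equation}\label{eq:binom}
\big|M[\theta^j]-M[\theta'^{\,j}]\big|\lesssim\sum_{j'<j}s^{j-j'}\big|M[\theta'^{\,j'}]\big| .
\end{equation}
We use four published facts.
\begin{enumerate}
\item[(F1)] A polynomial of degree $m$ on the sphere satisfies $\|q\|_{L^p}\le(p-1)^{m/2}\|q\|_{L^2}$ for $p\ge2$ \cite{Bec}. By Minkowski's inequality this extends to vector-valued $q$.
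\item[(F2)] Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b$. With probability $1-O(1/D)$, $\lambda_{\max}(S)\le C(\lambda_{\max}(\E S)+b\log D)$ and $\lambda_{\min}(S)\ge\frac12\lambda_{\min}(\E S)-Cb\log D$ \cite{Tro}.
\item[(F3)] Let $Y_1,\dots,Y_r$ be independent unit vectors in $\R^D$, $D\ge r$, with $\sqrt DY_i$ isotropic. Their Gram matrix satisfies $\E\|\mathrm{Gram}-I\|\le C(\log r\cdot\E\max_i\sum_{i'\ne i}\inner{Y_i,Y_{i'}}^2)^{1/2}$ \cite[Theorem 5.62]{Ver}.
\item[(F4)] For fixed $p\ge2$, a standard Gaussian $r\times d$ matrix has $\ell_2\to\ell_p$ norm $O(\sqrt d+r^{1/p})$ with probability $1-o(1)$ (Chevet's inequality and Gaussian concentration, see \cite{HDP}).
\end{enumerate}

\begin{lemma}\label{lem:init}
With probability at least $2d^{-1/n}$, and $1-o(1)$ in the incoherent case, (G1), (G2) and the following hold.
\begin{enumerate}
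\item[(I1)] Initially $\big||w_i|-1\big|\le d^{-1/3}$, $|u_i|\le1/d$, $|u|\le2$ and $\Lc\le\omega$. Also $|\theta^0_i\cdot\theta^0_{i'}|\le2\rho_0$ for $i\ne i'$, and at most $re^{-\sqrt L}$ neurons are atypical.
\item[(I2)] $\sum_i|\theta_i^0\cdot\nu|^p\lesssim1+rd^{-p/2}$ for all unit $\nu$ and $p\in\{2,4,2n\}$.
\item[(I3)] $\sum_i|M[(\theta_i^0)^j]|^2\lesssim(rd^{-j}+L)|M|^2$ for all symmetric traceless $M$ of order $m$, where $j\le m<100n$.
\item[(I4)] $\|(P_m(\theta^0_i\cdot\theta^0_{i'}))_{i,i'}-I\|\le\tO(d^{-1/2})$ for $n\le m<100n$.
\item[(I5)] Let $\deg q\le n-2$, and let $p$ lie in the span $\mathcal P$ of the functions $P_n(\theta\cdot v)$ with unit $v\in V$. Summing over typical $\theta_i^0$,
\[
\textstyle\sum q^2\ge\frac r4\|q\|_S^2,\qquad\sum p^2\le Lr\|p\|_S^2,\qquad|\sum pq|\le L^{-n}r\|p\|_S\|q\|_S .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each of (I1)--(I5) has probability $1-o(1)$. Item (I1) follows from Gaussian tails and Markov's inequality, since a neuron is atypical with probability at most $e^{-3\sqrt L}$. Items (I2) and (I3) follow from (F4) and (F2). Item (I4) follows from (F3) and Markov's inequality, since $r\rho_0^{2n}=\tO(1/d)$.

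For (I5), by (F1) with $p=4$, restricting to typical $\theta$ changes each expectation by $O_n(e^{-\sqrt L})$ times the product of the norms. An orthonormal basis of the polynomials of degree at most $n-2$ has constant sum of squares $D\lesssim d^{n-2}$. So (F2) gives the first bound. The space $\mathcal P$ has bounded dimension, so Markov's inequality gives the second. For the third, $\E\,pq=0$, and the matrix of centered sums over the two bases has expected squared norm $O_n(rD)\le r^2/d$.

On $[\rho_0/2,2\rho_0]$, the density of $|\theta\cdot v|$ is of order $\sqrt d\,e^{-dy^2/2}$, and its tail is smaller by a factor of order $d\rho_0$. Likewise $|\Pi_V\theta|$ has tail at most $L^{C}e^{-dy^2/2}$. So with probability $1-o(1)$, all $r$ uniform directions satisfy $|\Pi_V\theta|^2\le(1+L^{-0.9})\rho_0^2$.

\emph{Incoherent case.} Choose $y_0$ with $r\Pr(|\theta\cdot v|\ge y_0)=L^{0.01}$. Then $y_0\ge(1-\xi_*)\rho_0$, and with probability $1-o(1)$ each $v_l$ has at least two overlaps above $y_0$. A violation of (G2) then requires two distinct neurons with overlaps above $y_0$, the second lying in an interval of length $O_n(\rho_0\xi_*^{5/4})$ determined by the first. The expected number of such pairs is $O_n(L^{0.02}d\rho_0^2\xi_*^{5/4})=o(1)$.

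\emph{General case.} Choose $s_l\in[1+\xi_*/8,1+\xi_*/4]$ so that the numbers $a_l^{-2}s_l^{2-2n}$ differ pairwise by factors at least $1+2\xi_*^{5/4}$. This is possible for large $n$. Fix distinct indices $i_1,\dots,i_k$ and condition on $|\theta^0_{i_l}\cdot v_l|\ge s_l\rho_0$ for all $l$, an event of probability $r^{-\sum s_l^2-o(1)}$. With conditional probability $1-o(1)$, we have $\Pi_V\theta^0_{i_l}=\pm s_l\rho_0v_l+o(\rho_0)$, and (G1), (G2), (I1) hold. Items (I2)--(I5) hold for the other neurons, and survive the addition of $k$ atypical neurons satisfying (I1). These events are disjoint for different tuples. Their total probability is at least $r^{-k\xi_*}\ge2d^{-1/n}$.
\end{proof}

\begin{lemma}\label{lem:geo}
Assume (I1)--(I5), and let $\theta_i$, $i\in B$, be any unit vectors with $|\theta_i-\theta_i^0|\le L/\sqrt d$.
\begin{enumerate}
\item[(a)] $\|(H(\theta_i\cdot\theta_{i'}))_{i,i'\in B}-\gamma I\|\le\tO(d^{-1/2})$.
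\item[(b)] $\sum_B|\nabla\inner{S,\Phi_\hi}(\theta_i)|^2\le\tO(1)\|S\|^2$ for all $S$, and $\sum_B|\nabla q(\theta_i)|^2\le\tO(dr)\|q\|_S^2$ if $\deg q\le n-2$.
\item[(c)] Let $B'\subseteq B$. Let the unit vector $\theta$ be within $s\le d^{-\beta/2}$ of a vector whose inner products with $\theta_i$, $i\in B'$, are at most $3L/\sqrt d$ in absolute value. Then for $m\le2$,
\[
\Big|\nabla^m\sum_{i\in B'}\alpha_iH(\theta\cdot\theta_i)\Big|\le\tO(d^{-1/2}+s^{n-m})|\alpha| .
\]
The same holds for $K_\md$. For $K_\tl$ the bound is $(s+\rho_0)^n|\alpha|$.
\item[(d)] Suppose that typical neurons satisfy (R1), and sum over them. If $\deg q\le n$, then $\sum(q(\theta_i)-q(\theta_i^0))^2\lesssim L^{-n/2}r\|q\|_S^2$. If $\deg q\le n-2$, then $\sum q(\theta_i)^2\ge\frac r9\|q\|_S^2$, even with one index omitted.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K_\tl$, all off-diagonal entries and their first two derivatives are below $r^{-2}$, which gives its part of (a) and (b). For a harmonic of degree $m$, combine \eqref{eq:binom} with (I3). Its vector of values moves by $\tO((rd^{-m})^{1/2}+d^{-1/2})|M|$, and its vector of gradients has norm $\tO((rd^{1-m})^{1/2}+1)|M|$. With (I4) this gives (a) and (b).

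The same computation with $s=L^{-n/4}/\sqrt d$ gives the first claim of (d), since $rd^{-j}\ge L$ for $j<n$. The second follows from (I5), as a single term is $O_n(d^{n-2})\|q\|_S^2$.

For (c), there is a unit $\nu$ with $|\theta\cdot\theta_i|\le\bar y_i:=3L/\sqrt d+s|\theta_i\cdot\nu|$. By (H1), the $m$-th derivative along a unit $\nu'$ is $\lesssim|\alpha|(\sum_i\bar y_i^{2n-2m}|\theta_i\cdot\nu'|^{2m})^{1/2}$. Item (I2) holds for the $\theta_i$ up to a factor $\tO(1)$. So by H\"older's inequality the sum is $\tO(rd^{-n}+s^{2n-2m})$. For $K_\tl$ there is an extra factor $\max_i\bar y_i^{99n}$.
\end{proof}

\begin{lemma}\label{lem:ideal}
On a ball of radius $n^{-C}$ around $z^*=(|a_l|v_l)_{l\le j}$, the function $E_j$ is $\gamma/2$-strongly convex. Its minimizer $\hat z$ there lies in $V^j$, and $|\hat z-z^*|\le n^{O(1)}\mu^{n-1}$. There is $C'$ such that, if these neurons start within $n^{-C'}$ of $\hat z$ and follow the gradient flow of $E_j$ with gradient error at most $b\le n^{-C'}$, then
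\[
|z(t)-\hat z|\le n^{O(1)}\big(e^{-t/n^{O(1)}}|z(0)-\hat z|+b\big).
\]
\end{lemma}

\begin{proof}
The term $\frac12\|\Phi_\hi(z_l)-|a_l|\Phi_\hi(v_l)\|^2$ is minimized at $|a_l|v_l$. Its Hessian there is $\gamma v_lv_l^\top+H'(1)(I-v_lv_l^\top)\succeq\gamma I$. At distance $s$ this Hessian changes by at most $n^{O(1)}s$. Indeed $H=K-K_\lo$, the polynomial $K_\lo$ has derivatives bounded by $n^{O(1)}$, and the Hessian of $z\mapsto|z|K(z\cdot v/|z|)$ has norm at most $\sin\angle(z,v)/(\pi|z|)$. By (H1), the cross terms have Hessian at most $\sigma$, and gradient at most $n^{O(1)}\mu^{n-1}$ at $z^*$. This gives the convexity and the distance bound. Reflection in $V$ preserves $E_j$, so $\hat z\in V^j$.

The flow is $\dot z_l=-(u_{i_l}^2I+w_{i_l}w_{i_l}^\top)(\nabla_{z_l}E_j+\text{error})$, and this matrix lies between $I/C$ and $CI$. Hence $\dot E_j\le-n^{-O(1)}(E_j-E_j(\hat z))+Cb^2$, which gives the last claim.
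\end{proof}

By this lemma and (H1), for $m\le2$ and small $|\Pi_V\theta|$, each settled $l$ satisfies
\begin{equation}\label{eq:left}
\big|\nabla^m\big(a_lH(\theta\cdot v_l)-\hat c_lH(\theta\cdot\hat v_l)\big)\big|\le n^{O(1)}\mu^{n-1}\max\{|\Pi_V\theta|,L^{1/8}/\sqrt d\}^{n-m}.
\end{equation}
So at bulk neurons of a regular path, $|\nabla^mh|+|\nabla^m\psi_i|\lesssim\varrho^{n-m}+e$. Since $\gamma c_i=(\varphi+h-\psi_i)(\theta_i)$, at quiet times we also have
\begin{equation}\label{eq:static}
|u_i|\lesssim\varrho^n+e+|\varphi(\theta_i)|\quad(i\in B),\qquad g\lesssim\rho_{i_j}^n+e+G,\qquad\sum_i\varphi(\theta_i)^2\le4G^2 .
\end{equation}

\section{Proof of Proposition~\ref{prop:bulk}}

Let $U=|u_B|$, $X=\|R_\lo\|$ and $F_B=\sum_Bu_i\Phi(w_i)$. We argue up to the first time that $\max_B|u_i|=1$; the bounds will show that there is no such time. Note that $\|R\|\le\tO(1)$ and $\|R-F_B\|\le C$.

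By (R1) and (R2), Lemma~\ref{lem:geo}(c) applies with $s=d^{-1/30}$ at every teacher, settled and active direction. So the values of $\inner{(R-F_B)_\hi,\Phi_\hi}$ on the bulk have $\ell_2$ norm $\tO(d^{-1/2})$. By (H1), this function and its gradient are at most $1/d$ at each bulk neuron. With Lemma~\ref{lem:geo}(a), we get $\sum_B\varphi_\hi(w_i)^2\le\tO(U^2+1/d)$. By Lemma~\ref{lem:geo}(d) and \eqref{eq:lownorm}, $\sum_B\varphi_\lo(w_i)^2\ge2dX^2$. Therefore
\begin{align*}
(X^2)'&=-2\sum_i\big(\varphi\varphi_\lo+u_i^2\nabla\varphi\cdot\nabla\varphi_\lo\big)(w_i)\le-2dX^2+\tO(X+U^2+1/d)\\
&\le-dX^2+\tO(U^2+1/d),\\
(U^2)'&=-2\inner{R,F_B}\le-\tfrac\gamma2U^2+CX+\tO(1/d).
\end{align*}
For a suitable $\lambda$ with $1/\lambda=\tO(1)$, the function $\Psi=U^2+\lambda X^2$ thus satisfies $\Psi'\le-\gamma\Psi/4+\tO(1/d)$. Put $\alpha=e^{-\gamma t/8}+d^{-1/2}$. Then $U\le\tO(\alpha)$, and the first inequality gives $X\le\tO(e^{-dt/2}+d^{-1/2}\alpha)$.

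For $i\in B$ we have $|\varphi(\theta_i)-\gamma c_i|\le X+\tO(d^{-1/2}U+1/d)$, so $|u_i|\le\tO(d^{-1/2}\alpha)$. By Lemma~\ref{lem:geo}(c), $|\nabla\varphi(\theta_i)|\le\tO(e^{-dt/2}+d^{-1/2})$. Integrating $\dot w_i=-u_i\nabla\varphi(w_i)$ over an interval of length $\Delta$ gives both travel bounds.

Throughout a quiet period, $\Lc=E_{j-1}(\hat z)+O_n(d^{-1/11})$. Hence $\int G^2\lesssim d^{-1/11}$. By \eqref{eq:static}, (R3) and (R4), $\int g^2\le\tO(d^{-2\beta})$.

It remains to prove \eqref{eq:low}. Put $q=\varphi_\lo$, $\epsilon_1=(r/d^n)^{1/2}$ and $J^2=\sum_Bq(\theta_i)^2\ge r\|q\|_S^2/9$. By Lemma~\ref{lem:geo}(a),(c) and (R3), the vector $(q(\theta_i)+\gamma c_i-h(\theta_i))_{i\in B}$ has norm at most $2G+\tO(d^{-1/2-1/11})$. Pairing it with $(q(\theta_i))_i$ gives
\[
J^2\le J\big(2G+\tO(d^{-1/2-1/11})\big)-\gamma\sum_Bc_iq(\theta_i)+\sum_Bh(\theta_i)q(\theta_i).
\]
For the first sum, $-\sum_Bc_iq(\theta_i)=-\inner{R_\lo,F_B}\le CX\lesssim(d^{n-2}/r)^{1/2}J\le L^{1-n}\epsilon_1J$.

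For the second, on the bulk $h=p+\tO(d^{-n/2-1})$, where $p\in\mathcal P$, $\|p\|_S\lesssim d^{-n/2}$ and $|p(\theta_i)|\le(L/\sqrt d)^n$. Atypical neurons contribute at most $L^ne^{-\sqrt L/2}\epsilon_1J$. For typical neurons, replace $\theta_i$ by $\theta_i^0$, first in $p$ and then in $q$. By Lemma~\ref{lem:geo}(d) and (I5), this costs $O_n(L^{1/2-n/4})\epsilon_1J$ and leaves a sum of size $O_n(L^{-n})\epsilon_1J$. Altogether $J\lesssim G+L^{-n/5}\epsilon_1$. \qed

\section{Proof of Proposition~\ref{prop:cavity}}

Consider two paths, unprimed and primed, that are regular up to a time $t$. Suppose that $t$ is quiet and in epoch $j$ for both. Suppose also that they have the same teacher order and signs, the same $i_1,\dots,i_k$ and the same $t_1,\dots,t_{j-1}$. Finally, suppose that their initializations differ only in $w_{i_0}$, where $i_0$ is not settled at time $t$.

At each quiet time we compare the settled neurons and the neurons in $B^\circ=B\setminus\{i_0\}$. Let $\delta=(\delta u,\delta W,\delta Z)$ be the difference of their weights, where $\delta u,\delta W$ refer to $B^\circ$ and $\delta Z$ to the settled neurons. Let $F$ be the sum of $u_i\Phi(w_i)$ over the compared neurons. Then $\delta R=\delta F+\delta_0$, where $\delta_0$ comes from $i_0$ and the active neuron. In the next lemma, $G,g,e,\varrho$ denote sums over the two paths, and
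\[
\Lambda=\varrho^{2n-2}+de^2,\qquad\Upsilon=G+\|\delta_0\|+\Lambda^{1/2}|\delta W|,\qquad X=|\delta u|+|\delta Z| .
\]

\begin{lemma}\label{lem:stab}
At time $t$, $|\delta W|\le d^{-\beta/2}$ and $\|\delta R\|+X+\sqrt r\,\|\delta\varphi_\lo\|_S\le\tO(\Upsilon)$.
\end{lemma}

\begin{proof}
Work at a quiet time at which $|\delta W|\le d^{-\beta/2}$. We bound from below
\[
S=\inner{\nabla\Lc-\nabla\Lc',\delta}=\inner{R,(DF-DF')\delta}+\inner{\delta R,DF'\delta}.
\]
For $i\in B^\circ$ we have $|\delta w_i|\le\tO(d^{-1/2})$, and $d^{-1/2}\le\varrho\le\tO(d^{-1/2})$. So \eqref{eq:static} gives
\begin{equation}\label{eq:Xi}
\Xi:=\Big(\sum_{B^\circ}u_i'^2|\delta w_i|^2\Big)^{1/2}\le\tO(d^{-1/2})\Upsilon .
\end{equation}

\emph{Curvature.} Neuron $i$ contributes to the first term of $S$ at most
\[
2|\delta u_i||\delta w_i|\sup|\nabla\varphi|+|u_i||\delta w_i|^2\sup\|\nabla^2\varphi\|
\]
in absolute value, with suprema over the segment $[w_i,w_i']$. For $i\in B^\circ$, we have $|\nabla^m\varphi|\lesssim\varrho^{n-m}+e+G$ on this segment. Use \eqref{eq:static}, the inequality $e\varrho^{n-2}\le\Lambda$, and
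\[
\sum_i|\varphi(\theta_i)|\varrho^{n-2}|\delta w_i|^2\le\tO(G)\varrho^{n-1}|\delta W|\le\Lambda|\delta W|^2+\tO(G^2).
\]
They show that the total contribution of $B^\circ$ is at most
\begin{equation}\label{eq:curv}
O_n(\Upsilon X+\Lambda|\delta W|^2)+\tO(G^2).
\end{equation}
Near a settled neuron, the first two derivatives of $\varphi$ are at most $\sigma$. Indeed, the neuron cancels its teacher up to $\sigma$, as in Lemma~\ref{lem:ideal}. The other teacher and settled neurons give $\sigma$ by (H1). The rest is $o(1)$ by Proposition~\ref{prop:bulk}, Lemma~\ref{lem:geo}(c) and (R3). So the settled neurons contribute at most $\sigma X^2$.

\emph{Linearization.} Write $DF'\delta=\delta F-Q$. The bulk part of $Q$ consists of $\sum\delta u_i(\Phi(w_i)-\Phi(w_i'))$, which has norm at most $|\delta u||\delta W|$, and of Taylor remainders weighted by $u_i'$. The low part of these remainders is $O_n(\Xi|\delta W|)$. Their high part is $\tO(\Xi)$, by the adjoint of Lemma~\ref{lem:geo}(b). The settled part of $Q$ is at most $C|\delta Z|^{3/2}$. Hence $\|Q\|=o(X+\Upsilon)$.

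\emph{Non-degeneracy.} Up to $\tO(\Xi)$, the tail component of $\delta F$ is
\[
\sum_{B^\circ}\delta u_i\Phi_\tl(w_i)+\sum_{l\text{ settled}}\mathrm{sgn}(a_l)\big(\Phi_\tl(z_l)-\Phi_\tl(z_l')\big).
\]
Since $K_\tl(y)\le yK_\tl(1)$ on $[0,1]$, we have $\|\Phi_\tl(z_l)-\Phi_\tl(z'_l)\|^2\ge K_\tl(1)|z_l-z_l'|^2$. By (H1), cross terms have relative size at most $\sigma$ between settled neurons and at most $r^{-2}$ otherwise. Both paths have the same values of $|w_i|^2-u_i^2$, so $|\delta Z|\le C|z-z'|$. Therefore
\begin{equation}\label{eq:nondeg}
X\le n^{O(1)}\|\delta F_\tl\|+\tO(\Xi)\le n^{O(1)}(\|\delta R\|+\Upsilon).
\end{equation}
Also $\inner{\delta R,DF'\delta}\ge\frac12\|\delta R\|^2-\|\delta_0\|^2-\|Q\|^2$. Combining the three estimates,
\begin{equation}\label{eq:mono}
S\ge\tfrac14\|\delta R\|^2-O_n(\Lambda|\delta W|^2)-\tO(G^2+\|\delta_0\|^2).
\end{equation}

\emph{The bound on $\delta W$.} At quiet times, $(|\delta|^2)'=-2S$. By (R4), $\int\Lambda\lesssim\sqrt L$. By Proposition~\ref{prop:bulk} and \eqref{eq:static}, $\int(G^2+\|\delta_0\|^2)\le\tO(d^{-2\beta})$. During epoch $0$ and each jump, $|\delta W|$ grows by $\tO(d^{-1/2})$. Each quiet period starts with $X\lesssim d^{-1/11}$. Gr\"onwall's inequality over at most $k$ periods gives $|\delta|^2\le\tO(d^{-2\beta})$. So the assumption $|\delta W|\le d^{-\beta/2}$ never fails.

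\emph{The bound at time $t$.} Put $J=\sqrt r\|\delta\varphi_\lo\|_S$. Write
\[
\delta\varphi(w_i')=[\varphi(w_i)-\varphi'(w_i')]+[\varphi(w_i')-\varphi(w_i)].
\]
Over $B^\circ$, this vector has norm $\lesssim\Upsilon$. So $J\lesssim\Upsilon+\|\delta R\|$, by Lemma~\ref{lem:geo}(a),(d).

The $\delta u$ and $\delta Z$ coordinates contribute at most $GX$ to $S$. The $\delta W$ coordinates contribute a term bounded by \eqref{eq:curv}, plus $\sum u_i'\,\delta w_i\cdot\nabla\delta\varphi(w_i')$. By \eqref{eq:static}, $u'$ splits into a vector with entries $\tO(d^{-1/2})\Lambda^{1/2}$ and a vector of norm $O_n(G)$. By Lemma~\ref{lem:geo}(b), the last sum is then at most $\tO(\Upsilon)(J+\|\delta R\|)$. Hence $S\le\tO(\Upsilon)(\|\delta R\|+\Upsilon)$. With \eqref{eq:mono} this gives $\|\delta R\|\le\tO(\Upsilon)$, and the bounds on $X$ and $J$ follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
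From here on, $G,g,e$ again refer to one path. Fix a time $t$ and an index $i$. Condition on the examples and on all initial weights except $w_i(0)$. Consider the values of $w_i(0)$ for which the path is regular up to $t$, the time $t$ is quiet, and $i$ is not settled. Put
\[
\Gamma=d^{-1/2}(G+g)+d^{-(n+\beta)/2}+d^{-\beta/2}e .
\]
Label each such value by its teacher order and signs, by $i_1,\dots,i_k$, by $j$ and $t_1,\dots,t_{j-1}$, and by $\lceil\log_2\Gamma(t)\rceil$. There are $d^{O_n(1)}$ labels. Pick one representative, written with primes, for each label that occurs.

The \emph{polynomial part} of $\psi_i$ is
\[
p_i(\theta)=\varphi_\lo(\theta)+\sum_{i'\in B\setminus\{i\}}c_{i'}K_\md(\theta\cdot\theta_{i'})+\sum_{l<j}\big(c_{i_l}K_\md(\theta\cdot\theta_{i_l})-\hat c_lK_\md(\theta\cdot\hat v_l)\big).
\]
We bound the three terms of $\psi_i=p_i'+(p_i-p_i')+(\psi_i-p_i)$, for $\theta,\rho,m$ as in \eqref{eq:field}.

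\emph{The representative.} Write $p_i'=\sum_sM_s[\theta^s]$. By Proposition~\ref{prop:bulk} and (R3),
\[
|M_s|\lesssim d^{-1/11}\quad(s\ge n),\qquad |M_s|\lesssim L^{-n/5}d^{(s-n)/2}+d^{-1/2}G'\quad(s\le n-2).
\]
These tensors do not depend on $w_i(0)$. Apply (F1) with exponent a large multiple of $L$, and take a union bound over labels. Except with probability $r^{-11}$, all representatives satisfy $|M_s[(\theta_i^0)^{s'}]|\lesssim|M_s|\rho_0^{s'}$ for all $s'\le s$. Then \eqref{eq:binom} gives
\[
|\nabla^mp_i'(\theta)|\lesssim L^{-n/5}\rho_0^2\rho^{n-2-m}+d^{-1/11}\rho^{n-m}+\Gamma .
\]

\emph{The difference.} Apply Lemma~\ref{lem:stab} with $i_0=i$. Since $\Gamma'\le2\Gamma$, \eqref{eq:static} gives $d^{-1/2}\Upsilon\le\tO(\Gamma)$. There are four contributions to $\nabla^m(p_i-p_i')$.
\begin{itemize}
\item The low part gives $O_n(\|\delta R_\lo\|)\le\tO(d^{-1/2}\Upsilon)$, by \eqref{eq:lownorm}.
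\item Changing the bulk output weights gives $\tO(d^{-1/2}+\rho^{n-m})|\delta u|$, by Lemma~\ref{lem:geo}(c). Here $|\delta u|\le\tO(\min\{\Upsilon,d^{-1/2}\})$.
\item Changing the bulk vectors $w_{i'}$ gives $\tO(\Xi)\le\tO(d^{-1/2}\Upsilon)$, by Lemma~\ref{lem:geo}(b) and \eqref{eq:Xi}.
\item Changing the settled neurons gives $O_n(|\delta Z|)(\rho+d^{-1/11})^{n-1-m}$. If $\rho\ge d^{-1/22}$, this is $\lesssim d^{-1/22}\rho^{n-m}$. Otherwise it is at most $d^{-1/2}|\delta Z|\le\tO(d^{-1/2}\Upsilon)$.
\end{itemize}

\emph{The remainder.} The tails of the bulk and settled terms give $O_n(d^{-1/11}\rho^n)$, by Lemma~\ref{lem:geo}(c) and (H1). If $i$ is in the bulk, the active neuron gives $O_n(g)(\rho+d^{-1/30})^{n-m}\lesssim d^{-1/11}\rho^{n-m}+\Gamma$, by (R2).

Adding up, $|\nabla^m\psi_i|\le\varepsilon(\rho)\rho^{n-m}+\tO(\Gamma)$. Take a union bound over $i$. For each fixed $t$, except with probability $r^{-10}$, regularity up to a quiet time $t$ implies $e\le\tO(\Gamma)$. After absorbing the term $d^{-\beta/2}e$, this reads
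\[
e\le\tO\big(d^{-1/2}(G+g)+d^{-(n+\beta)/2}\big).
\]
By Fubini's theorem and Markov's inequality, with probability $1-1/r$ the exceptional times have measure at most $r^{-8}$. At those times we use the trivial bound $e\le r$. Now integrate, using Proposition~\ref{prop:bulk} and $2T_k\le d^{n-1}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:race}}

\paragraph{An equation for one neuron.} Let $i$ be a bulk or active neuron, drop the index, and put $D=\gamma c-h(\theta)$. At quiet times, $\varphi(\theta)=D+\psi(\theta)$ and $\nabla_S\varphi(\theta)=\nabla_S(\psi-h)(\theta)$. Also $|\nabla h\cdot\dot\theta|\lesssim\rho^{n-1}|c|\lesssim d^{-1/12}(|D|+\rho^n)$. So \eqref{eq:flow} and \eqref{eq:field} give
\[
|D|'\le-\tfrac\gamma4|D|+O_n(\varepsilon(\rho)\rho^n+e).
\]
Each quiet period starts with $|D|\le\tO(1/d)$, and $\varepsilon(\rho)\rho^n$ is nondecreasing in time. Hence
\begin{equation}\label{eq:adiab}
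|\gamma c-h(\theta)|\lesssim\varepsilon(\rho)\rho^n+\bar e ,
\end{equation}
where $\bar e$ is an exponential average of $e$ plus the decaying initial value. By (R4), both its supremum and its $L^2$ norm in time are $\lesssim d^{-1/2-\beta/4}$. Substituting in \eqref{eq:flow},
\begin{equation}\label{eq:one}
\dot\theta=\gamma^{-1}\big(h+O_n(\varepsilon\rho^n)\big)\big(\nabla_Sh+O_n(\varepsilon\rho^{n-1})\big)+\chi,\qquad|\chi|\lesssim(e+\bar e)\rho^{n-1}+e\bar e .
\end{equation}
At non-quiet times when the neuron is in the bulk, put $\chi=\dot\theta$. Since $\int\rho^{2n-2}\le\tO(1)$, Cauchy--Schwarz and Proposition~\ref{prop:bulk} give $\int|\chi|\le d^{-1/2-\beta/6}$.

Put $\tilde\theta=\theta-\int\chi$ and $\zeta=L^{-n/7}$. Regard the formula for $h$ as a function on $\R^d$, with gradient $\partial h\in V$. Replacing $\theta$ by $\tilde\theta$, and $\nabla_Sh$ by $\partial h$, costs less than the errors displayed next. So $\tilde\theta$ is constant at non-quiet times, and at quiet times
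\begin{equation}\label{eq:clean}
\dot{\tilde\theta}=\gamma^{-1}\big(h(\tilde\theta)+O(\zeta\rho^n)\big)\big(\partial h(\tilde\theta)+O(\zeta\rho^{n-1})\big).
\end{equation}
The total time is at most $n^{O(1)}\rho_0^{2-2n}$. Fix a small constant $\xi_0=\xi_0(\mu_0)$ with $\mu_0+3\sqrt{\xi_0}\le\mu_1$.

\paragraph{Typical neurons.} While the length travelled is below $d^{-1/2}$, (H1) bounds the speed by $O_n(\zeta^2\rho_0^{2n-1})$. So the total length is $O_n(\zeta^2\rho_0)=o(L^{-n/4}/\sqrt d)$.

\paragraph{Neurons with all initial overlaps at most $(1-\xi_0)\rho_0$.} While the length is below $\xi_0\rho_0/(2n)$, all overlaps are at most $(1-\xi_0/2)\rho_0$, and $|\Pi_V\tilde\theta|^n\le3\rho_0^n$. By (H1) and \eqref{eq:left}, the speed is at most $\sigma\rho_0^{2n-1}$. So the total length is at most $\sigma\rho_0$.

\paragraph{Neurons with a large overlap.} Suppose that $y^0=\theta^0\cdot v_l>(1-\xi_0)\rho_0$; the negative case is symmetric. Put $\xi=\max\{\xi_*,1-y^0/\rho_0\}$ and $y=\tilde\theta\cdot v_l$. By (G1), $|\Pi_V\theta^0-y^0v_l|\le2\sqrt\xi\,y^0$. We argue as long as
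\begin{equation}\label{eq:cone}
|\Pi_V\tilde\theta-yv_l|\le3\sqrt\xi\,y,\qquad\rho\le3y .
\end{equation}
In the two factors of \eqref{eq:clean}, consider all terms except the one from teacher neuron $l$ while $i_l$ is not settled. By (H1) and \eqref{eq:left}, their size relative to $y^n$ and $y^{n-1}$ is at most
\[
n^{O(1)}(\mu+3\sqrt\xi)^{n-1}+O_n(\zeta).
\]
This is below $\xi^3n^{-C}$ for any prescribed $C$. In the general case it is $\sigma$, while $\xi\ge n^{-3}$. In the incoherent case, $\mu+3\sqrt\xi\le\xi^{1/4}$ and $\xi\ge L^{-0.9}$.

Thus, at quiet times of epochs $j\le l$,
\begin{equation}\label{eq:clock}
\dot{\tilde\theta}=\gamma^{-1}a_l^2H(y)H'(y)\big(v_l+O(\xi^3)\big),\qquad\Tc(y)=\Tc(y^0)-(1+O(\xi^3))a_l^2t .
\end{equation}
The non-quiet times, of total length at most $k\Delta$, are absorbed in the error. The first equation keeps \eqref{eq:cone} strict.

For the active neuron, $\xi=\xi_*$ and $\Tc(y^0)=a_j^2T_j$. Since $\Tc>0$, and $\Tc(y)\lesssim\Delta$ at time $t_j$, the claims about the times follow.

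Now let the neuron be in the bulk. If $i\ne i_l$, then (G1) and (G2) give $y^0\le(1-\xi^{3/2})y_l^*$, so $\Tc(y^0)\ge(1+\xi^{3/2})a_l^2T_l$. If $i=i_l$, then $l>j$, and (G2) gives $t\le(1-\xi_*^{5/4}/2)T_l$. In both cases \eqref{eq:clock} yields
\begin{equation}\label{eq:runner}
y^{2n-2}\le\frac{C\rho_0^{2n-2}}{\xi^{3/2}+[1-t/T_l]_+}.
\end{equation}
After $i_l$ settles, both factors in \eqref{eq:clean} are small, and the speed is at most $\xi^6n^{-C}y^{2n-1}$ for any prescribed $C$. By \eqref{eq:runner}, the neuron then travels at most $\xi^3y/n$. So \eqref{eq:cone} stays strict and $y^{2n-2}\le C\xi^{-3/2}\rho_0^{2n-2}$ throughout. This makes (R1) strict.

In the general case we have shown $\varrho\lesssim\rho_0$, so $\int\varrho^{2n-2}\lesssim1$. In the incoherent case, every term in the definition of $\varrho$ is $\lesssim\rho_0$, except the overlaps bounded in \eqref{eq:runner}. Integrating that bound gives $\int\varrho^{2n-2}\lesssim\log L$.

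\paragraph{The active and settled neurons.} Up to time $t_j$, the active neuron has $\rho\le2d^{-\beta}$ and $\int\rho^{2n-2}\lesssim\int dy/y\lesssim L$. By \eqref{eq:adiab}, $g\lesssim d^{-1/10}$, and $\gamma c=(1\pm\frac12)a_jH(y)$ at time $t_j$. The second bound at time $t_j$ is \eqref{eq:cone}, which holds with room to spare.

Let $\Pi$ project onto $V_j^\perp$. Then $\Pi\theta^0=0$ and $\Pi\,\partial h=0$, so \eqref{eq:one} gives
\[
|\Pi\dot\theta|\lesssim\rho^{2n}|\Pi\theta|+(\rho_0+d^{-1/25})\rho^{2n-2}+|\chi| .
\]
Hence $|\Pi\theta|\le d^{-1/27}$.

The settled neurons follow the flow of $E_{j-1}$ with gradient error $O_n(g)+\tO(d^{-1/2})$. They start within $\tO(d^{-1/2})$ of $\hat z$, by Proposition~\ref{prop:jump} for the previous epoch. Lemma~\ref{lem:ideal} gives $|z-\hat z|\lesssim d^{-1/10}$. So (R2) and (R3) are strict at quiet times. \qed

\section{Proof of Proposition~\ref{prop:jump}}

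By Proposition~\ref{prop:bulk}, neurons $i_1,\dots,i_j$ follow the flow of $E_j$ with gradient error $\tO(d^{-1/2})$. By symmetry assume $a_j>0$. For the active neuron put $y=\theta\cdot v_j$ and $p=\Pi_V\theta-yv_j$. Let $\kappa=(1-\mu_0)/4$.

\paragraph{Reaching the teacher.} We argue as long as the following hold: $c>0$, $|p|\le\kappa y$, $y$ is at least half its running maximum, and each settled direction is within $\kappa y/2$ of $\hat v_l$. They hold at time $t_j$, by Proposition~\ref{prop:race} and (R3).

Under these conditions, the overlap of $\theta$ with every other teacher or settled direction is at most $\mu_1y$. Also $\tO(d^{-1/2})=o(y^n)$. So (H1) and (H2) give
\[
\dot c=-(|w|^2+u^2)\big(\gamma c-(1\pm\sigma)a_jH(y)\big),\qquad\dot\theta=\lambda\big(v_j-y\theta+O(\sigma)\big),
\]
where $\lambda=ca_jH'(y)/|w|^2$. In particular $c\le2a_j$, $\dot y=\lambda(1-y^2\pm\sigma)$ and $\dot p=\lambda(-yp+O(\sigma))$. We check that the conditions persist. Let $\tau$ be a sufficiently small fixed power of $1/n$.
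\begin{itemize}
\item The overlap $y$ increases until $1-y^2\le\tau$, and this inequality then persists.
\item If $|p|=\kappa y$, then $(|p|-\kappa y)'\le\lambda(-\kappa+\sigma)<0$.
\item If $c=\tau y^n$, then $\dot c\ge n^{-O(1)}y^n$, whereas $(\tau y^n)'\le n^{O(1)}\tau^2y^n$. So $c\ge\tau y^n$ persists.
\item The active neuron perturbs the gradient of $E_{j-1}$ by at most $\sigma y$. By Lemma~\ref{lem:ideal}, the settled neurons stay within $n^{O(1)}d^{-1/11}+\sigma y$ of $\hat z$, which is much smaller than $\kappa y$.
\end{itemize}
Hence $\dot y\gtrsim y^{2n-1}$ until $1-y^2\le\tau$. This takes time $O_n(d^{\beta(2n-2)})=o(\Delta)$. After a further time $O_n(1)$, $c$ is within $n^{O(1)}\tau$ of $a_j$. Lemma~\ref{lem:ideal} now applies to $E_j$, and gives distance $\tO(d^{-1/2})$ from time $t_j+\Delta/2$ on.

\paragraph{Staying near $V_j$.} Let $M=\max_{l\le j}|\Pi\theta_{i_l}|$. Up to $\tO(d^{-1/2})$, the velocity of $\theta_{i_l}$ is a rate $\lambda_l\ge0$ times the tangential projection of a vector. That vector is $v_l$ plus a combination, with coefficients at most $\sigma$, of the other teacher, settled and active directions. Therefore
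\[
|\Pi\theta_{i_l}|'\le\lambda_l\big(-(\theta_{i_l}\cdot v_l)|\Pi\theta_{i_l}|+\sigma M\big)+\tO(d^{-1/2}).
\]
At an index attaining $M$, the bracket can be positive only for the active neuron while $y\le1/2$. During that phase $\dot y\ge\lambda/2$, so $\int\lambda\le1$. Thus $M\le C(d^{-1/27}+\Delta\,\tO(d^{-1/2}))<d^{-1/30}$, and (R2) is strict.

\paragraph{The final error.} Consider the second half of jump $k$. The minimizer of $E_k$ is $z^*$. Let $Z^*$ be the weights of neurons $i_1,\dots,i_k$ that realize $z^*$ with the current values of $|w_i|^2-u_i^2$. Let $\delta=(u_B,Z-Z^*)$, with zero in the coordinates of $W_B$. The argument for \eqref{eq:nondeg} gives $|\delta|\lesssim\|R\|$.

The derivative of the network along $\delta$ is $R+\ell+O(|\delta|^{3/2})$, where $\ell$ is the image of the linear term $v_0\cdot x$. Since $\ell$ has degree one,
\[
G|\delta|\ge\inner{\nabla\Lc,\delta}\ge\tfrac12\|R\|^2-C\|R_1\| .
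\]
By \eqref{eq:lownorm} and Lemma~\ref{lem:geo}(a),(d),
\[
\|R_1\|^2\lesssim\frac dr\sum_B\varphi_\lo(\theta_i)^2\lesssim\frac dr\,(G^2+\|R\|^2).
\]
Together these give $\Lc\lesssim G^2+d/r$. Since $\dot\Lc=-G^2$, the loss falls exponentially fast to $O_n(d/r)$, and it does so within time $\Delta/2$. Finally, $|\delta|^2\lesssim\Lc$. \qed

\end{document}
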